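\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\Di}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}

\title{\bf Noisy Distributed Gradient Descent on Analytic Objectives\\ Has the Worst-Case Escape Time of Langevin Diffusion,\\ up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

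\begin{document}
\maketitle

\begin{abstract}
We determine how long noisy distributed gradient descent with a small fixed step-size $\alpha$ takes to bring all agents near a common set of local minimizers. The sum of the local objectives is coercive and real analytic, and nothing is assumed about its saddle points. The noise is bounded and isotropic, with fixed variance $\sigma^2$. The mixing matrices are doubly stochastic and uniformly contracting, and may be directed and chosen adaptively. For the worst starting point in a sublevel set, the number of iterations is of order $t^*/\alpha$, where $t^*$ is the corresponding mean time for the centralized Langevin diffusion at temperature $\alpha\sigma^2/2$. The upper and lower bounds match up to constants that depend on the problem but not on $\alpha$. This remains true when degenerate saddles delay the algorithm far beyond the $\alpha^{-2}$ iterations covered by the usual diffusion approximation. The comparison can fail by more than any power of $\alpha$ if the objective is only $C^\infty$, or if the noise shrinks as a power of $\alpha$.
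\end{abstract}

\section{Introduction}
A network of $m$ agents is to solve
\[
\min_{x\in\R^n} f(x),\qquad f=\sum_{i=1}^m f_i,
\]
where the possibly non-convex function $f_i$ is available to agent $i$ alone. In noisy distributed gradient descent (\textbf{NDGD}), an agent averages the iterates of its neighbors and takes a perturbed local gradient step:
\begin{equation}\label{ndgd}
x_i^{k+1}=\sum_{j=1}^m W^k_{ij}x_j^k-\alpha\big(\nabla f_i(x_i^k)+\xi_i^k\big).
\end{equation}
The noise $\xi_i^k$ is there to move the agents past saddle points. We ask how much of its effect is lost because the gradient is split over a network.

For strict saddles, where the Hessian has a negative eigenvalue, much is known. Centralized escape bounds appear in \cite{Ge,Jin}. Distributed methods avoid such saddles almost surely under suitable conditions \cite{DSK,Swenson}, and reach approximate second-order stationary points in polynomial time \cite{VS}. Our starting point is the work of Qin, Cantoni and Pu \cite{QCP}, continued in \cite{QCP2}. They ask for more, namely that every agent be close to an actual local minimizer. They keep the problem and the noise variance fixed and study the dependence on $\alpha$. Under a strict saddle assumption and a further regularity condition, their bound is $O(\alpha^{-2}\log\zeta^{-1})$ iterations for confidence $1-\zeta$.

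Degenerate saddles also arise in learning problems \cite{Furman}, and \cite{RS} treats some of them for a centralized method with adapted noise. Sharp results at degenerate critical points mostly concern a different process, the Langevin diffusion
\begin{equation}\label{lang}
dX_t=-\nabla f(X_t)\,dt+\sqrt{2T}\,dB_t .
\end{equation}
It is reversible, so its passage times can be estimated by variational methods \cite{HKS,BG,AJV,WZ}.

The average of the iterates \eqref{ndgd} resembles \eqref{lang} with $T=\alpha\sigma^2/2$. However, disagreement between the agents adds a drift of order $\alpha$ \cite{YLY}. This is the order of the temperature, and the drift need not be a gradient. Discretization and non-Gaussian noise cause errors of comparable size. A change of measure, as in \cite{RRT}, therefore controls only $O(\alpha^{-2})$ iterations, whereas passing one polynomial saddle can take much longer. The comparisons in \cite{RRT,ZLC} avoid this difficulty by making the step-size small relative to the temperature. Large deviations \cite{AIMM} apply in the scaling of \eqref{ndgd}, but do not resolve factors $e^{o(1/\alpha)}$.

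Our main result, Theorem~\ref{main}, is that for coercive analytic $f$ and bounded isotropic noise, all these errors together change the worst-case time by at most a constant factor. The estimate is two-sided and holds for each objective separately. To our knowledge it is new even for one agent. Theorem~\ref{limits} shows that it is not a general fact about small perturbations: for a $C^\infty$ objective, three agents on a directed cycle can need superpolynomial time while the diffusion needs polynomial time.

The proof has three parts. First, resolution of singularities, used as in singular learning theory \cite{Wat}, divides the slow part of the landscape into cells. Each cell satisfies a Poincar\'e inequality, and the masses of the cells cluster around boundedly many values. Second, a Wasserstein central limit theorem \cite{FK} and a shifted change of measure, in the spirit of \cite{AC}, turn \textbf{NDGD} into a reversible chain with a small bias. We hand the bias to an adversary, as in \cite{Azar}. Third, we show that the adversary can alter the flux through the level sets of its value function only by a bounded factor. This step adapts slicing and truncation arguments from elliptic equations \cite{BM,BoG,Maz}.

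\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\bar x^k=m^{-1}\sum_ix_i^k$, and $d_k=(\sum_i|x_i^k-\bar x^k|^2)^{1/2}$. Positive constants $c,C$ change from line to line. They may depend on the problem data, but not on $\alpha$, $T$ or the choice of the matrices $W^k$. The relation $A\asymp B$ means $cB\le A\le CB$. Throughout, $\alpha$ and $T$ are sufficiently small.

\section{Problem Setup and Supporting Results}
This section states the assumptions, reduces \eqref{ndgd} to a recursion for the average, and establishes the properties of analytic landscapes used later.

\subsection{Problem Setup}
\begin{assumption}[Objective]\label{a1}
The sum $f$ is real analytic and coercive. Each $f_i$ has a locally Lipschitz gradient.
\end{assumption}
\begin{assumption}[Network]\label{a2}
Each $W^k$ is doubly stochastic, and $\|W^k-\mathbf 1\mathbf 1^{\top}/m\|\le\lambda$ for a fixed $\lambda<1$. The matrix $W^k$ may be any measurable function of the iterates up to time $k$.
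\end{assumption}
\begin{assumption}[Noise]\label{a3}
The $\xi_i^k$ are i.i.d., bounded and centered, with covariance $\sigma^2I_n$, $\sigma>0$. Their law does not depend on $\alpha$.
\end{assumption}
The fixed mixing matrices and the spherical noise of \cite{QCP} satisfy the last two assumptions.

\begin{definition}
A \emph{well} is a connected component of the critical set of $f$ all of whose points are local minimizers.
\end{definition}

Semianalytic sets are locally connected, and an analytic function is constant on each component of its critical set \cite{BiM}. Hence a sublevel set contains finitely many critical components. Each well $\M$ has a neighborhood in which $f>f(\M)$ off $\M$. By minimizing $f$ over a component of a sublevel set, we also see that
\begin{equation}\label{conn}
\text{every component of every sublevel set of $f$ contains a well.}
\end{equation}

Fix a regular value $b>\min f$. Choose $h>0$ so small that $[b-5h,b+5h]$ contains no critical value, and that distinct critical values below $b$ differ by more than $4h$. Require also, for each well $\M$ below level $b$, that the component of $\{f\le f(\M)+4h\}$ containing $\M$ has no other critical point. Let $\mathcal N_\M$ be the component of $\{f\le f(\M)+h\}$ containing $\M$, and put
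\[
D=\{f<b\}\setminus\bigcup_\M\mathcal N_\M .
\]
Let $\tau$ be the exit time of \eqref{lang} from $D$. Write $\mu(dx)=e^{-f(x)/T}dx$ and $\En(\varphi)=\int|\nabla\varphi|^2d\mu$, and define
\[
t^*(T)=\sup_{x\in D}\E_x\tau,\qquad
\Pi(T)=\sup_{0\ne\varphi\in H_0^1(D)}\frac{\int\varphi^2d\mu}{\En(\varphi)} .
\]
Functions on $D$ are extended by zero, and $\|\varphi\|$ is the norm in $L^2(\mu)$.

\subsection{The Averaged Iteration}
We consider initial states with $f(\bar x^0)\le b$ and $d_0\le R$. Let $\chi$ be a smooth compactly supported cutoff that equals $1$ within distance $R+1$ of $\{f\le b+5h\}$. Replace $f_i$ by $\chi f_i+(1-\chi)(b+6h)/m$. The sublevel sets up to level $b+5h$ are unchanged, every $\nabla f_i$ is now bounded and Lipschitz, and all derivatives of $f$ are bounded. We work with these modified functions.

Since $d_{k+1}\le\lambda d_k+C\alpha$, we have $d_k\le\lambda^kR+C\alpha$. Thus the modified and original iterations agree while $f(\bar x^k)\le b+5h$. After $O(\log\alpha^{-1})$ steps, during which the average moves by $o(1)$, we have $d_k\le C\alpha$. We restart the clock at that time; if $d_0=0$ this is unnecessary. With $a=\alpha/m$ and $\xi^k=\sum_i\xi_i^k$,
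\begin{equation}\label{avg}
\bar x^{k+1}=\bar x^k-a\big(\nabla f(\bar x^k)+\xi^k+e^k\big),\qquad |e^k|\le Ca .
\end{equation}
Set $T=\alpha\sigma^2/2$. Then $a\xi^k$ has covariance $2TaI_n$, so one iteration corresponds to time $a$ in \eqref{lang}.

\begin{lemma}\label{drift}
Let $[v,v']$ contain no critical value, with $v'\le b+5h$, and let $0<\eta<v'-v$. With probability at least $1-e^{-c/\alpha}$, for all $k\le l\le e^{c/\alpha}$ such that $f(\bar x^k)\le v'-\eta$,
\[
f(\bar x^l)\le\max\{v,\ f(\bar x^k)-c\alpha(l-k)\}+\eta .
\]
\end{lemma}
\begin{proof}
While $f\in[v,v']$, one step changes $f$ by at most $-2c\alpha$ plus a martingale difference bounded by $C\alpha$. By Azuma's inequality, the sum of these differences from $k$ to $l$ exceeds $\eta/2+c\alpha(l-k)$ with probability at most $e^{-c'/\alpha}$. Take a union bound over $k,l$. The claim follows by induction on $l$, summing from $k$ or from the last upward crossing of $v$, whichever is later.
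\end{proof}

\subsection{The Gibbs Measure of an Analytic Function}
Put $\Lambda=\log^2(1/T)$. The first lemma contains rough bounds of a classical kind \cite{HKS}. Its proof uses only smoothness and \eqref{conn}.

\begin{lemma}\label{rough}
\textup{(a)} For $t\ge T$ and Borel $A$, $\PP_x(X_t\in A)\le CT^{-n}e^{f(x)/T}\mu(A)$.

\textup{(b)} $\Pi\le T^{-3n}$, and $\Pi/T\le t^*\le CT^{-3n-2}$.

\textup{(c)} Let $S\subset D$ be relatively closed, and let $f$ oscillate by at most $s\ge\Lambda T$ on $S$. Suppose that $\int_S\varphi^2d\mu\le\rho\En(\varphi)$ on $H^1_0(D)$, with $\rho\ge T^3$. Then, from any starting point, the expected time spent in $S$ before $\tau$ is at most $T+C\rho s/T^2$.
\end{lemma}
\begin{proof}
Rescaling space and time by $T$ gives a diffusion with constant noise and bounded drift. So the transition density is at most $CT^{-n}$ at time $T$, and hence at all later times. Reversibility gives (a).

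Let $\varphi_T(x)$ be the average of $\varphi$ over the ball of radius $T$ about $x$. The density of $\mu$ changes by a bounded factor over distance $T$. Therefore
\[
\|\varphi-\varphi_T\|^2\le CT^2\En(\varphi),\qquad|\nabla\varphi_T(y)|^2\le CT^{-n}e^{f(y)/T}\En(\varphi).
\]
By \eqref{conn}, each $x\in D$ is joined to a well by a chain of points of $\{f\le f(x)\}$ with steps at most $T$. A shortest chain has at most $CT^{-n}$ points, and $\varphi_T=0$ at its end. Hence $\varphi_T(x)^2e^{-f(x)/T}\le CT^{2-3n}\En(\varphi)$, which gives $\Pi\le T^{-3n}$.

The Green operator $\mathcal G$ of \eqref{lang} in $D$ has norm $\Pi/T$ on $L^2(\mu)$ and norm $t^*$ on $L^\infty$. It is symmetric, so $\Pi/T\le t^*$.

For (c), let $L$ be the occupation time and $\varrho=\rho/T$, so that $\|1_S\mathcal G1_S\|\le\varrho$. Kac's moment formula gives
\[
u(y):=\E_ye^{L/2\varrho}-1=\sum_{j\ge1}(2\varrho)^{-j}(\mathcal G1_S)^j1(y),\qquad\|u\|\le T^{-C}\mu(S)^{1/2}.
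\]
For $x\in S$, part (a) yields $\E_xu(X_T)\le e^{Cs/T}$. Jensen's inequality then gives $\E_xL\le T+C\varrho s/T$. The strong Markov property extends this to all $x$. Taking $S=D$ completes (b).
\end{proof}

The next lemma is where analyticity is essential.

\begin{lemma}\label{cells}
There is a finite set $\V\subset\R$, independent of $T$, and there are positive numbers $\theta_j=\theta_j(T)$, at most $C$ of them, with the following properties.

\textup{(a)} Let $S_v=\{|f-v|\le\Lambda T\}$. From any starting point, the expected time spent by \eqref{lang} outside $\bigcup_{v\in\V}S_v$ before $\tau$ is at most $C/(\Lambda T)$.

\textup{(b)} For each $\delta=2^{-i}\in[1/\Lambda,1/2]$ there are a measure $\nu_0$ and measures $\nu_1,\dots,\nu_N$, called $\delta$-cells, with $N\le C\delta^{-n}$ and $c\mu|_D\le\sum_{i\ge0}\nu_i\le C\mu$. The mass of each cell is within a factor $\delta^{-C}$ of some $\theta_j$. For all $\varphi\in H_0^1(D)$,
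\begin{equation}\label{cellineq}
\int\varphi^2d\nu_0+\sum_{i=1}^N\min_{y\in\R}\int(\varphi-y)^2d\nu_i\le C\delta^2\En(\varphi).
\end{equation}
The constants do not depend on $\delta$.
\end{lemma}
\begin{proof}
\emph{Charts.} We use Hironaka's theorem in the form \cite[Theorem 2.3]{Wat}. Near a zero of a nonconstant analytic function there is a proper analytic map from a manifold, which is an isomorphism off the zero set. In suitable local coordinates it makes the function a signed monomial, and its Jacobian is a monomial times a nonvanishing function.

Apply this to $f-v$ for $v\in[\min f,b]$. Use compactness, split the coordinate cubes into orthants, and rescale. We obtain $h_v>0$ and finitely many analytic maps $\pi$ on $[0,2]^n$, injective on the interior, such that
\[
f(\pi(x))-v=\pm\kappa x^{\mathbf a},\qquad|\det D\pi(x)|\asymp x^{\mathbf b}.
\]
Here $\kappa>0$, and $\mathbf a\ne0$ and $\mathbf b$ are multi-indices. The images of $[0,1]^n$ cover $D\cap\{|f-v|\le h_v\}$. Call a chart positive or negative according to the sign. Choose $\V$ so that the intervals $(v-h_v/2,v+h_v/2)$ cover $[\min f,b]$.

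Let $\mu_\pi=x^{\mathbf b}e^{-f(\pi(x))/T}dx$. Its image under $\pi$ is comparable to $\mu$ on the range of $\pi$, and $|\nabla(\varphi\circ\pi)|\le C|\nabla\varphi|\circ\pi$. It suffices to treat smooth $\varphi$. Suppose that a flow of bounded speed carries $\mu_\pi|_E$ at time $r$ to a measure at most $j(r)\mu_\pi$. Integrating along the flow, Minkowski's inequality gives
\begin{equation}\label{transport}
\|\varphi\circ\pi\|_{L^2(E,\mu_\pi)}\le C\Big(\int_0^{r_0}\sqrt{j(r)}\,dr+\sqrt{j(r_0)\Pi}\Big)\En(\varphi)^{1/2}.
\end{equation}

\emph{Away from the levels $\V$.} Consider $S=D\cap\{s\le\pm(f-v)\le2s\}$, where $s=2^i\Lambda T\le h_v/2$ and $i\ge0$. These sets cover $D\setminus\bigcup S_v$. In each chart use the flow $x\mapsto e^{\mp r}x$ up to $r_0=1/2$. It lowers $f$ by at least $crs$, so $j(r)=Ce^{-crs/T}$. Since $\Pi\le T^{-3n}$ and $s/T\ge\Lambda$, we get
\[
\int_S\varphi^2d\mu\le C(T/s)^2\En(\varphi).
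\]
By Lemma~\ref{rough}(c), the expected time in $S$ is at most $C/s$. Summing over $s$ proves (a). It also shows that the integral of $\varphi^2$ outside $\bigcup S_v$ is at most $C\Lambda^{-2}\En(\varphi)$. We put this part of $\mu|_D$ into $\nu_0$.

\emph{Negative charts.} Let $E=[0,1]^n\cap\{\kappa x^{\mathbf a}\le\Lambda T\}$, and let $\ell$ be the degree of $x^{\mathbf a}$. Use the flow $x\mapsto x+r\mathbf 1$ up to $r_0=(2\Lambda T/\kappa)^{1/\ell}$. The density of $\mu_\pi$ increases along it, so $j\le1$ and $j(r_0)\le e^{-\Lambda}$. By \eqref{transport}, the image of $\mu_\pi|_E$ can also be put into $\nu_0$.

\emph{Positive charts.} Cut $[0,1]^n$ into boxes $\prod[l_i,l_i+\delta]$. The cells are the images of the nonzero restrictions of $\mu_\pi|_E$ to these boxes, with $E$ as above.

In the coordinates $y_i=\log x_i$, such a restriction is log-concave on a convex set. Multiply its density by $\exp(-\sum(x_i-l_i)^2/\delta^2)$, a factor between $e^{-n}$ and $1$. The Hessian in $y$ of the new potential is at least $\operatorname{diag}(2x_i^2/\delta^2)$. The Brascamp--Lieb inequality \cite{BL} bounds the variance of $\psi$ by the mean of $\langle H^{-1}\nabla\psi,\nabla\psi\rangle$, where $H$ is this Hessian. This is at most the mean of $\frac12\delta^2|\nabla_x\psi|^2$. Remove the bounded factor and sum over the boxes to obtain \eqref{cellineq}.

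\emph{Masses.} For a box, let $I=\{i:l_i=0\}$. Since $\kappa\delta^{\ell}>\Lambda T$, the box has zero mass unless $\mathbf a_I\ne0$. Put $F(u)=e^{-(v+\kappa u)/T}1_{\{\kappa u\le\Lambda T\}}$, which is nonincreasing, and
\[
\theta_{\pi,I}=\int_{[0,1]^I}x^{\mathbf b_I}F(x^{\mathbf a_I})\,dx .
\]
Fix the coordinates outside $I$, which lie in $[\delta,1]$. The integral over the others is $\int_{[0,\delta]^I}x^{\mathbf b_I}F(\beta x^{\mathbf a_I})dx$ for some $\beta\in[\delta^\ell,1]$. Substituting $x=\delta y$ shows that it is at least $\delta^C\theta_{\pi,I}$. The dilation that absorbs $\beta$ shows that it is at most $\delta^{-C}\theta_{\pi,I}$. The remaining integration contributes a factor between $\delta^C$ and $1$.
\end{proof}

\section{Method and Main Results}
The method is \eqref{ndgd} without modification. In particular, the agents do not detect saddles, restart, or evaluate $f$.

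\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold. Fix $b$, $D$ and $R$ as above, and let $\Delta>0$ be less than the distance from $D$ to the union of the wells. Put
\[
K(\alpha)=\alpha^{-1}\,t^*(\alpha\sigma^2/2).
\]
\begin{enumerate}
\item[\textup{(i)}] For all sufficiently small $\alpha$, every $\zeta\in(0,1)$, and every initial state with $f(\bar x^0)\le b$ and $d_0\le R$, the following holds with probability at least $1-\zeta-e^{-c/\alpha}$. There is one well $\M$ such that
\[
\max_i\operatorname{dist}(x_i^k,\M)\le\Delta\qquad\text{whenever }\ CK(\alpha)\log(2/\zeta)\le k\le e^{c/\alpha}.
\]
\item[\textup{(ii)}] For every $\zeta\in(0,1)$ there is $c_\zeta>0$ with the following property. For all sufficiently small $\alpha$ there is a common starting point in $D$ from which, with probability at least $1-\zeta$, no agent comes within $\Delta$ of a well during the first $c_\zeta K(\alpha)$ iterations.
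\item[\textup{(iii)}] $K(\alpha)+\alpha^{-2}\asymp\alpha^{-2}\big(1+\Pi(\alpha\sigma^2/2)\big)$.
\end{enumerate}
\end{theorem}

Thus the order of the worst-case time does not depend on the network, on the splitting of $f$, or on the noise law beyond its covariance. The bound $O(\alpha^{-2})$ of \cite{QCP} holds exactly when $\Pi$ is bounded. Since $\Pi$ is a Rayleigh quotient, any test function gives a lower bound for \textbf{NDGD}, and any Poincar\'e inequality gives an upper bound. Here is one instance.

\begin{corollary}\label{cor}
If the Hessian of $f$ has nullity at most $d$ at each critical point in $D$, then Theorem~\ref{main}\textup{(i)} holds with $K(\alpha)$ replaced by $\alpha^{-\max\{2,(d+3)/2\}}$.
\end{corollary}

Neither analyticity nor the fixed noise level can be dropped.

\begin{theorem}\label{limits}
In both of the following cases, $t^*(\alpha\sigma^2/2)$ is bounded by a power of $1/\alpha$.
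\begin{enumerate}
\item[\textup{(a)}] There are three $C^\infty$ functions on $\R^2$ with coercive sum, a fixed mixing matrix satisfying Assumption~\ref{a2}, and a starting point with the following property. For any noise satisfying Assumption~\ref{a3} and $\alpha=2^{-j^2}$, all agents stay at distance at least $c$ from all local minimizers for $\exp(c2^j)$ iterations, with probability tending to one as $j\to\infty$.
\item[\textup{(b)}] For each $\eta\in(0,1)$ there are two polynomials on $\R$ with coercive sum and a starting point with the following property. With exact averaging and symmetric noise $\pm\alpha^\eta$, both agents stay at distance at least $c$ from all local minimizers for $\exp(c\alpha^{-\eta})$ iterations, with probability tending to one as $\alpha\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
As in \cite{QCP}, only the dependence on $\alpha$ and $\zeta$ is tracked. Our constants depend on the network through $m$ and $\lambda$, and we do not claim that they are polynomial in the problem data. The theorem compares worst starting points. It does not compare the two processes from each individual point.
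\end{remark}
\begin{remark}
The network enters the proof only through \eqref{avg} and $d_k\le C\alpha$. The result therefore applies to any non-anticipating method with these two properties.
\end{remark}

\section{Proof of Theorem \ref{main}}
We first replace \textbf{NDGD} by a biased reversible chain. We then prove the flux estimate, deduce bounds on the lifetime of the chain, and return to the agents.

\subsection{Reduction to a Biased Reversible Chain}
A \emph{block} consists of $\lceil1/a\rceil$ iterations, and has duration $t_1=a\lceil1/a\rceil\in[1,2]$. An \emph{epoch} consists of $N_0=\lceil T^{-1/2}\rceil$ blocks, and has duration $t_0=N_0t_1$. Put $\varepsilon=(Tt_0)^{1/2}\asymp T^{1/4}$.

\begin{lemma}\label{shadow}
The recursion \eqref{avg} can be coupled with a process
\[
dY_t=(-\nabla f(Y_t)+u_t)\,dt+\sqrt{2T}\,dB_t,\qquad Y_0=\bar x^0,
\]
where $u$ is adapted and $\int|u_t|^2dt\le CT\varepsilon^2$ on every epoch, almost surely. With probability $1-o(1)$, uniformly in the initial state, $|\bar x^k-Y_{ka}|\le C\alpha^{1/4}$ for all $k\le\alpha^{-3n-4}$.
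\end{lemma}
\begin{proof}
Fix a large $p$, and condition on the past at the start of a block. Number its steps $0,\dots,L$, where $L=\lceil1/a\rceil$. Let $z_{k+1}=z_k-a\nabla f(z_k)$ start from the current average. Burkholder's and Gronwall's inequalities give $\max_k|\bar x^k-z_k|=O(\sqrt a)$ in $L^p$. Linearizing \eqref{avg} about $z_k$ yields
\[
\bar x^L=z_L-a\sum_{k<L}A_k\xi^k+O_{L^p}(a),\qquad A_k=\prod_{k<l<L}\big(I-a\nabla^2f(z_l)\big).
\]
The matrices $A_k$ are deterministic, and they and their inverses are bounded. The diffusion started at $z_0$ and sampled at times $ka$ satisfies \eqref{avg} with Gaussian noise of the same covariance and with $e^k=O_{L^p}(a)$. It therefore has the same expansion.

By \cite[Theorem 4.1]{FK}, the standardized sum of $L$ independent, centered, uniformly bounded vectors with total covariance $LI_n$ is within $C_pL^{-1/2}$ of the standard Gaussian in $p$-Wasserstein distance. So $\sum A_k\xi^k$ can be coupled to its Gaussian counterpart with error $O_{L^p}(1)$. Choose this coupling measurably in $z_0$. Extend it to the noise vectors and the Brownian path of the block by their conditional laws. The endpoints of the two processes then differ by $O_{L^p}(a)$.

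Do this in each block. Let $X^{(j)}$ be the diffusion in block $j$, started from the average at the beginning of that block. Put $\beta_j=X^{(j-1)}_{jt_1}-X^{(j)}_{jt_1}$, with $\beta_0=0$, and
\[
Y_t=X_t^{(j)}+(j+1-t/t_1)\beta_j,\qquad jt_1\le t\le(j+1)t_1.
\]
Use the filtration that reveals $B$ continuously and the noise vectors of a block at the end of that block. In it, $B$ is a Brownian motion. The process $Y$ is continuous and has the stated form, with $|u_t|\le C|\beta_j|$ in block $j$.

The conditional $L^p$ norms of the $\beta_j$ are $O(a)$. By Burkholder's inequality, for large $C'$, the sum of $|\beta_j|^2$ over an epoch exceeds $C'N_0a^2$ with probability $O(N_0^{-p/4})$. At the first block where this would happen, set $u=0$ for all later times. This enforces the bound on $u$. Finally, in a given block, $\bar x^k$ and $X^{(j)}$ stay within $\alpha^{1/4}$ of $z_k$ except with probability $O(\alpha^{p/4})$. A union bound completes the proof for large $p$.
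\end{proof}

By Girsanov's theorem and Pinsker's inequality, the laws of $Y$ and $X$ on $[0,t]$, from the same starting point, satisfy
\begin{equation}\label{tv}
\operatorname{TV}(Y,X)\le C(\varepsilon^2+Tt)^{1/2}.
\end{equation}
Let $P$ be the transition kernel of \eqref{lang} over one epoch, with a cemetery state $\dagger$ for paths that leave $D$. All functions vanish at $\dagger$. Put $q=40n$ and $\gamma=\varepsilon^{q/2}$. Call a probability measure $Q=(1+r)P(x,\cdot)$ \emph{admissible at $x$} if
\[
\|r\|_{L^q(P(x,\cdot))}\le C_0\varepsilon .
\]
An adapted sequence $Z_i$, absorbed at $\dagger$, is an \emph{admissible chain} if the conditional law of $Z_{i+1}$ is admissible at $Z_i$ whenever $Z_i\in D$.

Let $Z_i=Y_{it_0}$ until $Y$ leaves $D$, and $Z_i=\dagger$ afterwards. This chain is admissible for a suitable constant $C_0$. Indeed, the Girsanov density over an epoch is an exponential martingale with quadratic variation at most $C\varepsilon^2$, and $1+r$ is its conditional expectation given the endpoint.

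Define $\A=\varepsilon^{-2}(I-P)$ and $J(dx,dy)=\varepsilon^{-2}\mu(dx)P(x,dy)$ for $x\in D$. By reversibility, $J$ extends to a finite symmetric measure on $(D\cup\{\dagger\})^2$. Its Dirichlet form is
\[
\Di(\varphi)=\int\varphi\,\A\varphi\,d\mu=\tfrac12\iint(\varphi(x)-\varphi(y))^2J(dx,dy).
\]
For a small constant $c_0$, let
\[
\omega(M)=\max_j\min\{M/\theta_j,\ \theta_j/M\}^{c_0}.
\]
There are boundedly many $\theta_j$, so
\begin{equation}\label{sum}
\sum_{l\in\mathbb Z}\omega(2^l)^{1/2}\le C .
\end{equation}

\begin{lemma}\label{fk}
Let $\varphi\in L^2(D)$.

\textup{(a)} If $\varphi$ vanishes on at least half the mass of each $\delta$-cell, then $\|\varphi\|^2\le C\delta^2\Di(\varphi)$.

\textup{(b)} Suppose that $0\le\varphi\le1$, $\mu(\varphi=1)\ge M>0$ and $\mu(\varphi>0)\le100M$. Then
\[
M\le C(1+\Pi)\big(\omega(M)+1/\Lambda\big)^2\Di(\varphi).
\]
The factor $1+\Pi$ can be omitted if $\omega(M)\le c$.
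\end{lemma}
\begin{proof}
An eigenvalue $s$ of $\En$ corresponds to the eigenvalue $\varepsilon^{-2}(1-e^{-\varepsilon^2s})\asymp\min\{s,\varepsilon^{-2}\}$ of $\Di$. Hence $\Di\le\En$ and $\|\varphi\|^2\le C(1+\Pi)\Di(\varphi)$. Also, $\varphi=\varphi_1+\varphi_2$ with $\varphi_1\in H_0^1(D)$ and $\En(\varphi_1)+\varepsilon^{-2}\|\varphi_2\|^2\le C\Di(\varphi)$. Since $\varepsilon\le\delta$, inequality \eqref{cellineq} holds on $L^2(D)$ with $\Di$ in place of $\En$. If $\varphi$ vanishes on half a cell, its second moment there is at most twice its variance. This proves (a).

For (b), it remains to treat $\omega(M)\le c$. Take the smallest dyadic $\delta\ge\max\{\omega(M),1/\Lambda\}$. If $c_0$ is small, each $\delta$-cell has mass at least $M/\delta$ or at most $\delta^{n+1}M$. The function $\varphi$ vanishes on half of each cell of the first kind. The cells of the second kind have total mass at most $C\delta M$. Thus $c'M\le C\delta^2\Di(\varphi)+C\delta M$, and the last term is absorbed when $c$ is small.
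\end{proof}

\subsection{Flux through Level Sets}
Let $U\ge0$ be a bounded Borel function on $D$, with supremum $U^*$. For $t\ge0$ put $M(t)=\mu(U>t)$, and define the flux
\[
\Phi(t)=\int_{\{U>t\}}\A U\,d\mu=\iint_{U(x)>t\ge U(y)}\big(U(x)-U(y)\big)J(dx,dy)\ge0 .
\]
The second equality follows from the symmetry of $J$. For Lipschitz $\chi$ with $\chi(0)=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{coarea}
\Di(\chi\circ U)\le\int_0^\infty\chi'(t)^2\Phi(t)\,dt .
\end{equation}
If $\A U=g$, the flux equals the total source above level $t$. The following lemma says that an admissible bias changes it by a bounded factor, apart from a negligible term.

\begin{lemma}\label{flux}
Let $g\ge0$ be bounded and Borel. Put $G(t)=\int_{\{U>t\}}g\,d\mu$ and $\iota=\gamma\varepsilon^{-2}U^*$. Suppose that, whenever $U(x)>0$,
\begin{equation}\label{hyp}
|\A U(x)-g(x)|\le\varepsilon^{-2}\sup_Q|QU-PU(x)|+\iota,
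\end{equation}
where $Q$ ranges over the measures admissible at $x$. Then for all $t\ge0$,
\[
cG(t)-C\iota M(t)\le\Phi(t)\le CG(t)+C\iota M(t).
\]
\end{lemma}
\begin{proof}
Let $\delta$ be a small dyadic constant, to be fixed below. Choose a median of $U$ for each $\delta$-cell. Consider an interval $I=(t,t']$, with $t\ge0$, that has none of these medians in its interior. Let $\Phi^*=\sup_{[t,t']}\Phi$, $M_I=M(t)-M(t')$ and $G_I=G(t)-G(t')$. We claim that
\begin{equation}\label{slice}
|\Phi(t)-\Phi(t')-G_I|\le\Phi^*/10+C\iota M_I .
\end{equation}

\textbf{Step 1: splitting the bias.} Starting from the midpoint, cut each half of $I$ into half-open pieces of lengths $|I|/4,|I|/8,\dots$. Stop when the remaining end piece has length at most $\gamma|I|$. This gives $O(\log(1/T))$ consecutive pieces $I_k$, and neighboring lengths differ by a factor at most two. Call a piece \emph{inner} if it is not one of the two end pieces. Put $M_k=\mu(U\in I_k)$ and $b_k=(M_k|I_k|)^{1/2}$.

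Integrate \eqref{hyp} over $\{U\in I\}$, using
\[
QU-PU(x)=\int\big(U(y)-U(x)\big)r(y)P(x,dy).
\]
We split this integral into three parts, each bounded uniformly in $r$.

The part where $|r|>\sqrt\varepsilon$ contributes at most $C\iota M_I$, because $\int|r|1_{\{|r|>\sqrt\varepsilon\}}dP\le C\gamma$.

Next, suppose that $|r|\le\sqrt\varepsilon$, $U(x)\in I_k$ and $U(y)\notin I_k$. Such a jump is counted in the flux at an endpoint of $I_k$. These jumps contribute at most $2\sqrt\varepsilon\,\Phi^*$ for each $k$, and $o(1)\Phi^*$ in total.

Finally, suppose that $U(x),U(y)\in I_k$. The end pieces contribute at most $C\iota M_I$. For an inner piece, the integral of $(U(x)-U(y))^2$ against $J$ over these pairs is at most $2|I_k|\Phi^*$. Use $\|r\|_2\le C_0\varepsilon$ and Cauchy--Schwarz, first in $y$ and then in $x$. The contribution is at most $C_0b_k\sqrt{2\Phi^*}$.

To obtain \eqref{slice}, it is therefore enough to prove
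\begin{equation}\label{length}
\sum_{k\text{ inner}}b_k\le\big(C\sqrt\delta+o(1)\big)\sqrt{\Phi^*},
\end{equation}
with $C$ independent of $\delta$, and then to fix $\delta$ small.

\textbf{Step 2: proof of \eqref{length}.} For an inner piece, let $\chi_k$ equal $1$ on $I_k$ and decrease linearly to zero across its two neighbors. By \eqref{coarea}, $\varphi_k=\chi_k\circ U$ satisfies $\Di(\varphi_k)\le C\Phi^*/|I_k|$. As no median lies in $(t,t')$, the function $\varphi_k$ vanishes on half of every $\delta$-cell. Lemma~\ref{fk}(a) gives
\begin{equation}\label{bk}
b_k\le C\delta\sqrt{\Phi^*}.
\end{equation}
This suffices for the first and last inner pieces. Call any other inner piece a \emph{peak} if $b_k>0$ and $b_{k\pm1}\le4b_k$. Those that are not peaks satisfy $b_k\le(b_{k-1}+b_{k+1})/4$, so they account for at most half the sum in \eqref{length}.

At a peak, $M_{k\pm1}\le32M_k$, so Lemma~\ref{fk}(b) applies to $\varphi_k$. Combining it with \eqref{bk}, which alone suffices when $\omega(M_k)>c$, we get
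\[
b_k\le C\min\{\delta,\ \omega(M_k)+1/\Lambda\}\sqrt{\Phi^*}\le C\big(\sqrt{\delta\,\omega(M_k)}+1/\Lambda\big)\sqrt{\Phi^*}.
\]
Group the peaks by the half of $I$ containing them and by the integer $l$ with $2^{l-1}<M_k\le2^l$. Within a group, the lengths are distinct terms of a geometric sequence. So the sum of the $b_k$ in a group is at most a constant times the largest one. There are $O(\log(1/T))=o(\Lambda)$ nonempty groups. Now \eqref{sum} gives \eqref{length}.

\textbf{Step 3: joining the intervals.} Apply \eqref{slice} also to the intervals $(s,t']\subset I$. This gives $\Phi^*\le\frac{10}9(\Phi(t')+G_I)+C\iota M_I$, and hence
\[
\tfrac12(\Phi(t')+G_I)-C\iota M_I\le\Phi(t)\le2(\Phi(t')+G_I)+C\iota M_I .
\]
The medians cut $(t,U^*]$ into at most $C\delta^{-n}$ intervals, a number independent of $T$. Since $\Phi(U^*)=0$, iteration proves the lemma.
\end{proof}

\subsection{Lifetime of an Admissible Chain}
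\begin{lemma}\label{upper}
Every admissible chain reaches $\dagger$ within $C(1+\Pi)\varepsilon^{-2}$ steps with probability at least $1/2$.
\end{lemma}
\begin{proof}
For $v\in\V$, let $A_v$ be the set of $x\in D$ from which the diffusion spends expected time at least $t_0/(2|\V|)$ in $S_v$ before $\min\{t_0,\tau\}$. By reversibility, $\mu(A_v)\le C\mu(S_v\cap D)\le Ce^{\Lambda-v/T}$.

\textbf{Step 1: visits to $A_v$.} Let $U$ be the bounded solution on $D$ of
\[
U(x)=\varepsilon^21_{A_v}(x)+(1-\gamma)\sup_QQU .
\]
It exists by contraction. It is Borel because the supremum can be restricted to normalized densities from a fixed countable family. The function $U$ satisfies \eqref{hyp} with $g=1_{A_v}$, and for any admissible chain,
\begin{equation}\label{visits}
\varepsilon^2\,\E\sum_i(1-\gamma)^i1_{A_v}(Z_i)\le U^*.
\end{equation}
We show that $U^*\le C(1+\Pi)$, and may assume $U^*\ge1$.

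Take $x$ with $U(x)$ sufficiently close to $U^*$. Then $x\in A_v$, because $U\le(1-\gamma)U^*$ elsewhere. Moreover, $PU(x)\ge(1-o(1))U^*$, so $P(x,\{U>U^*/2\})=1-o(1)$. From $x$, the diffusion visits $S_v$ before time $t_0-T$ with probability at least $c$. Apply Lemma~\ref{rough}(a) at the first visit. It gives $M(U^*/2)\ge cT^ne^{-\Lambda-v/T}$, and therefore
\begin{equation}\label{top}
M(U^*/2)\ge\max\{e^{-3\Lambda}\mu(A_v),\ e^{-C/T}\}.
\end{equation}

Let $s_l$ be the length of the interval of $t\in[0,U^*/2]$ on which $2^{l-1}<M(t)\le2^l$. For $t<t+s$ in this interval, apply Lemma~\ref{fk}(b) to $\min\{1,(U-t)^+/s\}$. By \eqref{coarea} and Lemma~\ref{flux},
\[
s_l\le C(1+\Pi)\big(\omega(2^l)^2+\Lambda^{-2}\big)\big(\min\{1,2^{-l}\mu(A_v)\}+\iota\big).
\]
By \eqref{top}, at most $C/T$ values of $l$ occur, and the minima in the last factor sum to at most $C\Lambda$. Using \eqref{sum}, we obtain
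\[
U^*/2=\sum_ls_l\le C(1+\Pi)(1+\iota/T).
\]
Since $(1+\Pi)\iota/T\le CT^{2n-3/2}U^*=o(U^*)$, the claim follows.

\textbf{Step 2: the remaining steps.} Let $A=\bigcup A_v$. In an epoch started from $D\setminus A$, the diffusion spends expected time at least $t_0/2$ outside $\bigcup S_v$ or after $\tau$. By Lemma~\ref{cells}(a), the unbiased chain therefore makes at most $2+C/(\Lambda\varepsilon^2)$ visits to $D\setminus A$ in expectation.

Let $w=\lceil c\varepsilon^{-2}\rceil$ with $c$ small. Over $w$ steps, an admissible chain has relative entropy at most $wC_0^2\varepsilon^2$ with respect to the unbiased chain. Thus, given any past, with probability at least $1/2$ it either dies during the next $w$ steps or spends at least half of them in $A$. Sum over $L$ consecutive windows, where $Lw\gamma\le1/2$, and use \eqref{visits}:
\[
\tfrac12L\,\PP(Z_{Lw}\ne\dagger)\le1+\frac2w\,\E\sum_{i<Lw}1_A(Z_i)\le C(1+\Pi).
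\]
We may take $L=\lceil4C(1+\Pi)\rceil$, because then $Lw\gamma=O(T^{2n-1/2})$.
\end{proof}

\begin{lemma}\label{lower}
Suppose that $\Pi\ge1$, and let $\zeta\in(0,1)$. There is $x\in D$ from which every admissible chain survives $\lfloor c\zeta\Pi\varepsilon^{-2}\rfloor$ steps with probability at least $1-\zeta/2$.
\end{lemma}
\begin{proof}
Choose a nonzero $\varphi\ge0$ in $H_0^1(D)$ with $\|\varphi\|^2\ge\Pi\En(\varphi)/2$. Put $A_l=\{\varphi>2^l\}$ and $\chi_l=\min\{1,(2^{1-l}\varphi-1)^+\}$. Then
\[
\sum_l4^l\mu(A_l)\asymp\sum_l4^l\mu(A_{l-1})\asymp\|\varphi\|^2,\qquad\sum_l4^l\En(\chi_l)=4\En(\varphi).
\]
So for some $l$, the sets $A=A_l$, $\Omega=A_{l-1}$ and the function $\chi=\chi_l$ satisfy
\[
0<\mu(\Omega)+\Pi\,\En(\chi)\le C\mu(A).
\]
Here $\chi=1$ on $A$ and $\chi=0$ off $\Omega$. Let $g=1_A+\gamma1_\Omega$, and solve
\[
U(x)=\varepsilon^2g(x)+(1-\gamma)\inf_QQU\quad(x\in\Omega),\qquad U=0\ \text{ off }\Omega .
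\]
Then $\{U>0\}=\Omega$, condition \eqref{hyp} holds, and $\A U\le g$ on $\Omega$.

We claim that $U^*\ge c\Pi$. We may assume $U^*\le\Pi$, so that $\iota=o(1)$. Lemma~\ref{flux} gives $\Phi(0)\ge c\mu(A)$ and $\Phi\le C\mu(A)$. By \eqref{coarea}, $\Di(U)\le CU^*\mu(A)$. Since $\A U\le\gamma$ on $\Omega\setminus A$,
\[
c\mu(A)\le\Phi(0)-\gamma\mu(\Omega)\le\int\chi\,\A U\,d\mu\le\sqrt{\Di(U)\En(\chi)}\le C\mu(A)\sqrt{U^*/\Pi}.
\]
This proves the claim.

Choose $x$ with $U(x)\ge(1-\zeta/4)U^*$. For any admissible chain, $U(Z_i)+2\varepsilon^2i$ is a submartingale. Hence $\PP(Z_i\ne\dagger)\ge1-\zeta/4-2\varepsilon^2i/U^*$.
\end{proof}

\subsection{Main Proof}
\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1: part (iii).} Apply Lemma~\ref{upper} to the unbiased chain. As $t_0\varepsilon^{-2}=1/T$, the Markov property and Lemma~\ref{rough}(b) give
\begin{equation}\label{equiv}
\Pi\le Tt^*\le C(1+\Pi).
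\end{equation}
This is (iii). Note also that $t^*\ge c$, since $D$ contains a fixed ball and the drift is bounded.

\textbf{Step 2: part (i).} The process $Y$ leaves $D$ by time $Ct^*$ with probability at least $1/2$. If $Tt^*$ is below a small constant, this follows from Markov's inequality and \eqref{tv} at time $4t^*$. Otherwise $(1+\Pi)/T\le Ct^*$, and it follows from Lemma~\ref{upper}.

By Lemma~\ref{shadow}, given any past, the average comes within $o(1)$ of the complement of $D$ in the next $CK(\alpha)$ iterations with probability at least $1/3$. It therefore does so within $CK(\alpha)\log(2/\zeta)$ iterations with probability at least $1-\zeta$.

Apply Lemma~\ref{drift} to $[b-3h,b+3h]$ with $\eta=h$. Apply it also to each interval $[f(\M)+\eta,f(\M)+3h]$, with a small $\eta\le h$. Outside an event of probability $e^{-c/\alpha}$, the following then holds up to iteration $e^{c/\alpha}$.

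First, $f(\bar x^k)\le b+2h$ throughout, so the cutoff is never used. After $C/\alpha$ iterations, $f(\bar x^k)\le b-2h$. Start the trials above at that time. A success must then bring the average within $o(1)$ of some $\mathcal N_\M$. From that time on, $f(\bar x^k)\le f(\M)+3h$. The steps have length $O(\alpha)$, so the average remains in the component of $\{f\le f(\M)+4h\}$ containing $\M$. After $C/\alpha$ further iterations, $f(\bar x^k)\le f(\M)+2\eta$. For small $\eta$ this implies $\operatorname{dist}(\bar x^k,\M)\le\Delta/2$. Since $d_k\le C\alpha$ and $1/\alpha\le CK(\alpha)$, part (i) follows.

\textbf{Step 3: part (ii).} By Lemma~\ref{shadow}, it suffices to find a point from which $Y$ stays in $D$ up to time $c_\zeta t^*$ with probability at least $1-\zeta/2$. If $\Pi\ge1$, use Lemma~\ref{lower} and \eqref{equiv}. If $\Pi<1$, then $Tt^*\le C$. Choose $x$ with $\E_x\tau\ge(1-\zeta/4)t^*$. The Markov property gives $\PP_x(\tau>\eta t^*)\ge1-\zeta/4-\eta$. By \eqref{tv}, passing to $Y$ costs at most $C(\varepsilon^2+\eta)^{1/2}$. Take $\eta$ small in terms of $\zeta$.
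\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{equiv}, it is enough to prove $\Pi\le CT^{(1-d)/2}$. Integration by parts gives
\[
\int\varphi^2|\nabla f|^2d\mu\le CT\|\varphi\|^2+4T^2\En(\varphi).
\]
Thus $\|\varphi\|^2\le2\int_E\varphi^2d\mu+CT\En(\varphi)$, where $E=D\cap\{|\nabla f|^2\le C'T\}$ and $C'$ is large. Near each critical point, $n-d$ partial derivatives of $f$ form part of a coordinate system. So $E$ is covered by $CT^{-d/2}$ balls of radius $\sqrt T$ with centers $y\in E$. We show that each ball contributes at most $C\sqrt T\En(\varphi)$.

There is a path of length at most $C$ from $y$ to a well within $\{f\le f(y)\}$. First follow the gradient flow, whose length is uniformly bounded by the \L ojasiewicz inequality. Then move in the component of the critical sublevel set thus reached. There are finitely many such components, and compact connected semianalytic sets have finite intrinsic diameter \cite{BiM}.

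Let $L$ be a Lipschitz constant of $\nabla f$, and apply $x\mapsto x-\nabla f(x)/L$ to the path. Join $y$ to its image by a segment, which has length $O(\sqrt T)$. Since
\[
f(x-\nabla f(x)/L+z)\le f(x)+L|z|^2/2,
\]
we have $f\le f(y)+CT$ within distance $2\sqrt T$ of the resulting path. Take a shortest chain of points on it from $y$ to the well, with steps at most $\sqrt T$. It has $O(T^{-1/2})$ points, and the balls of radius $2\sqrt T$ about them have bounded overlap. The Lebesgue $L^2$ norms of $\varphi$ on consecutive balls of radius $\sqrt T$ differ by at most $\sqrt T$ times the norm of $\nabla\varphi$ on the doubled ball. The last norm is zero. Summing and using Cauchy--Schwarz gives the required bound.
\end{proof}

\section{Examples}
\subsection{A Slow Polynomial Saddle}
On $\R\times\R^{n-1}$, let
\[
f(x,y)=x^3+x^4+x^2|y|^2+|y|^{12},\qquad b=1.
\]
Related potentials occur in the study of hypoellipticity \cite{JT}. The only critical points are the origin and the minimizer $(-3/4,0)$.

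Take a test function equal to $0$ for $x\le-2T^{1/3}$, equal to $1$ for $x\ge-T^{1/3}$, and linear in between. Cut it off where $f\ge1/2$, at exponentially small cost. Its energy is $O(T^{(n-1)/6-1/3})$. Its squared norm is at least $cT^{(n+4)/12}$, since $f\le CT$ on $\{|x|\le T^{5/12},\ |y|\le T^{1/12}\}$. Hence $\Pi\ge cT^{(10-n)/12}$.

By Theorem~\ref{main}(ii), \textbf{NDGD} needs at least $c\alpha^{-(n+14)/12}$ iterations from the worst starting point, for every network and splitting allowed by our assumptions. For $n>10$, this is beyond the range in which \eqref{tv} gives any information.

\subsection{A Smooth Objective on a Directed Cycle}
In this example the network creates a slow rotation. A spiral valley converts the rotation into motion away from the minimizers.

\begin{proof}[Proof of Theorem \ref{limits}(a)]
Identify $\R^2$ with $\mathbb C$, with polar coordinates $(r,\vartheta)$. Let $f_0$ be smooth, radial and coercive, strictly decreasing for $r\le3$ and strictly increasing for $r\ge3$. Require $f_0'(r)=-e^{-1/(r-1)^2}$ near $r=1$, and $f_0'\ne0$ for $r\notin\{0,1,3\}$. Let $\chi\ge0$ be a smooth function supported in $(1,2)$ and equal to $1$ near $[4/3,5/3]$. Put
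\[
\alpha_j=2^{-j^2},\quad H_j=4^j\alpha_j,\quad\psi_j=4^j\log r-\vartheta,\qquad
f=f_0+\sum_{j\ge1}H_j\,\chi(2^j\log r)(1-\cos\psi_j).
\]
The series converges in every $C^k$.

From a point with $1<r<3$, one can descend at fixed radius to $\{f=f_0\}$, and then follow spirals and circular arcs in that set outward to $r=3$. These curves accumulate on $r=1$. Hence the local minimizers form the circle $r=3$, and \eqref{conn} holds. By Lemma~\ref{rough}(b), $t^*$ is polynomially bounded.

Let $w=e^{2\pi\mathrm i/3}$. For $l\in\mathbb Z/3$, set $f_l(x)=f(x)/3+\frac12\operatorname{Re}(w^{-l}x^2)$ and $(Wx)_l=(x_l+x_{l+1})/2$. Start all agents at $0$. Write $z$ for their average, and $y=\sum_lw^lx_l^*$, where the star is complex conjugation. While $|z|\le2$, the disagreement is $O(\alpha)$, and
\[
z^{k+1}=z^k-\tfrac\alpha3\big(\nabla f(z^k)+y^k+\xi^k\big)+O(\alpha^3),\qquad
y^{k+1}=\beta y^k-\alpha(3z^k+\tilde\xi^k)+O(\alpha^2).
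\]
Here $\beta=(1+w^{-1})/2$, and $\tilde\xi^k$ is bounded and conditionally centered. Since $1/(1-\beta)=1-\mathrm i/\sqrt3$, the variable $u=z-\alpha y/(3-3\beta)=z+O(\alpha^2)$ satisfies
\[
u^{k+1}=u^k-\tfrac\alpha3\nabla f(u^k)+\alpha^2\big(1-\mathrm i/\sqrt3\big)u^k+\alpha N^k+O(\alpha^3).
\]
The vector $N^k$ is bounded and conditionally centered, with covariance $\frac13\sigma^2I_2+O(\alpha)$.

Take $\alpha=\alpha_j$, and consider the annulus $4/3\le2^j\log r\le5/3$. Lift $\vartheta$ continuously along the trajectory. The function $\Theta=\vartheta+4^{-j}\log r$ is harmonic, its gradient is orthogonal to $\nabla\psi_j$, and the derivatives of $f_0$ are negligible here. So the increments of $\Theta$ are $O(\alpha)$, with conditional mean $\alpha^2(-1/\sqrt3+o(1))$. Thus $e^{c\Theta}$ is a supermartingale while $u$ stays in the annulus. From a given time, $\Theta$ rises by $2^j/4$ during this stay with probability at most $e^{-c2^j}$.

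In the part of the annulus where $f-f_0\in[H_j/2,3H_j/2]$, we have $|\nabla f|\asymp16^j\alpha$ and $\|\nabla^2f\|\le C64^j\alpha$. There the increment of $f$ is $-\alpha(\frac13+o(1))|\nabla f|^2+\alpha\nabla f\cdot N^k$, so $e^{cf/\alpha}$ is a supermartingale. From a given time, this range is crossed upward with probability at most $e^{-c4^j}$.

An outward crossing of the annulus raises $4^j\log r$ by $2^j/3-o(1)$. If $\psi_j$ changes by at least $4\pi$, the second event occurs during the crossing. Otherwise the first one does. A union bound over $\exp(c'2^j)$ starting times shows that, with probability tending to one, the annulus is not crossed.
\end{proof}

\subsection{Vanishing Noise}
\begin{proof}[Proof of Theorem \ref{limits}(b)]
Take an odd integer $N\ge1+1/\eta$, and let
\[
f(x)=x^N+x^{N+1},\qquad f_{1,2}(x)=f(x)/2\pm(x+x^2/2).
\]
The only local minimizer is $-N/(N+1)$. Lemma~\ref{rough}(b) bounds $t^*$ at $T=\alpha^{1+2\eta}/2$.

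Start both agents at $1$, with all entries of $W$ equal to $1/2$. The average cannot reach $2$, since the drift dominates the noise on $[1,2]$. Put $y=(x_1-x_2)/2$. Near the origin, $y^k=-\alpha(1+o(1))$, and
\[
\bar x^{k+1}=\bar x^k-\tfrac\alpha2\big(f'(\bar x^k)+2y^k+\xi^k\big)+O(\alpha^3).
\]
On $[0,\rho]$, where $\rho=(\alpha/2N)^{1/(N-1)}\ge c\alpha^\eta$, the drift is therefore at least $\alpha^2/2$ to the right. The noise increments are at most $\alpha^{1+\eta}$, so $\exp(-c\alpha^{-2\eta}\bar x^k)$ is a supermartingale there. From a given time, the interval is crossed leftward with probability at most $\exp(-c\alpha^{-\eta})$. A union bound completes the proof.
\end{proof}

\section{Conclusion}
For coercive analytic objectives and bounded isotropic noise of fixed variance, the worst-case time for \textbf{NDGD} to reach local minimizers has the same order in $\alpha$ as that of the centralized Langevin diffusion. Whenever this time exceeds $\alpha^{-2}$ in order, it is determined by a single Rayleigh quotient. For smooth objectives, or for polynomially small noise, the bias of the network can instead cause a superpolynomial delay.

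Two questions remain open here. One is the true dependence of the constant on $m$ and $\lambda$. The other is the case of anisotropic or state-dependent noise, where the limiting diffusion is itself irreversible.

\end{document}
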